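# Optimal Small-Loss Exponent for Bandit Policy Regret via Goal-Counted Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits against an adversary with memory $\mu$, a model that includes bandits with switching costs. Published policy regret bounds grow polynomially with the horizon $T$, even when the total loss $L_\star$ of the best arm is small. For every $\alpha>0$, we give an algorithm with policy regret $\tilde O\big(K^2\mu(1+L_\star/\mu)^{2/3+\alpha}\big)$, where $T$ enters only through logarithms. The exponent $2/3$ cannot be lowered. The algorithm works in epochs whose length is counted in sweeps, which are stretches of time in which every arm suffers a loss. Sweeps cannot be observed from a single arm. We count them with a hierarchy of random time windows, in which each level reduces the influence of the sampled arm on the end of the epoch. The algorithm does not need to know $L_\star$.

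## 1 Introduction

In many sequential problems, the loss of an action depends on the last few actions. A change of action may carry a fee, or a system may need time to settle after it is reconfigured. The natural performance measure is then *policy regret*, which compares the learner with the best arm played throughout. Under bandit feedback, its worst-case order is $T^{2/3}$ up to logarithms (Arora et al., 2012; Cesa-Bianchi et al., 2013; Dekel et al., 2014).

This guarantee is weak when some arm is very good. Without memory, the horizon can be replaced by the loss $L_\star$ of the best arm, which gives *small-loss* bounds of order $\sqrt{KL_\star}$ up to logarithms. It is natural to ask whether $T^{2/3}$ can likewise be replaced by $L_\star^{2/3}$.

The obstacle is deciding when to change arms. Standard algorithms hold an arm for a block of fixed length. To make fewer than $L_\star$ switches, they need blocks longer than $T/L_\star$, and one such block may contain every loss that matters. One could instead end a block once the held arm has lost enough. Its length then depends on the sampled arm, and importance weighting no longer gives valid comparisons.

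Jafarnia-Jahromi et al. (2021) meet a related obstacle in stochastic shortest path (SSP) problems, where arbitrarily long stretches of time may cost nothing. They measure epochs by visits to the goal, in a way that makes the weight of a sample nearly independent of the sample. A second stopping rule removes samples that make no progress.

In this paper, we carry that design over to adversarial bandits. Our goal event is a *sweep*, in which every arm suffers a loss, so there are at most $L_\star$ of them. The first stopping criterion ends an epoch after a random number of sweeps. The second removes samples that lose too much. We prove a regret bound with exponent $2/3+\alpha$ in $L_\star$ for every $\alpha>0$. This identifies $2/3$ as the optimal small-loss exponent, both for bounded memory and for switching costs.

**Related Work.** **Policy Regret and Switching Costs.** Arora et al. (2012) obtain $T^{2/3}$ by blocking. Combining their blocks with a small-loss algorithm gives order $(KL_\star T)^{1/3}+\sqrt{KT}$ for switching costs, which is still polynomial in $T$. Gan (2026) recently determined the minimax regret for switching costs, including its logarithmic factor. His algorithm takes temporary detours that become more likely after larger losses. Our windows use a similar device for a different purpose.

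**Small-Loss Bounds.** For bandits without memory, see Allenberg et al. (2006), Neu (2015) and Bubeck and Sellke (2020). With full information, switching costs are compatible with such bounds (Blum and Burch, 2000; Kalai and Vempala, 2005). The closest result is by Coşa and Eliáš (2025), who obtain regret $O(\mathrm{OPT}^{2/3})$ for combining heuristics in metrical task systems. Their learner sees each cost function and can query a heuristic without following it. For bandits with memory, where neither is possible, they obtain $O(T^{2/3})$.

**Comparison with Jafarnia-Jahromi et al. (2021).** We take from this work the counting of epochs in goal events and the use of two stopping criteria. Their design in turn builds on Ouyang et al. (2017). In SSP, goal visits are observed, so their number can be capped using the previous epoch. Our learner sees one arm at a time, and copies of it holding different arms must agree on when the epoch ends. This resembles randomized coordinated attack (Varghese and Lynch, 1996), and solving it cheaply is our main technical task. Our second criterion uses the exponential threshold from randomized ski rental (Karlin et al., 1994).

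## 2 Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. Before the game, the adversary fixes functions $f_t:[K]^{\mu+1}\to[0,1]$, where $\mu\ge1$ is known. In round $t$, the learner chooses $I_t$ and observes only its own loss. With $I_t=I_1$ for $t<1$, the policy regret is

$$R_T=\mathbb E\sum_{t=1}^T f_t(I_{t-\mu},\dots,I_t)-L_\star,\qquad L_\star=\min_a\sum_{t=1}^Tf_t(a,\dots,a).$$

**The unit game.** It suffices to solve the following game. A table $x_t(a)\in\{0,1\}$ is fixed in advance. If the learner repeats its previous arm $a$, it pays and observes $x_t(a)$. Otherwise it pays at most one and observes nothing. Let $L=\min_a\sum_t x_t(a)$.

For the reduction, group the rounds into blocks of length $\mu$ and hold one arm per block. Set $x_t(a)=1$ if an independent uniform variable $\xi_t$ is below $1/\mu$ times the loss of the constant arm $a$ in block $t$. Suppose the expected cost in the unit game is at most $L+C(1+L)^\beta$, with $0<\beta\le1$. Jensen's inequality then gives $R_T\le C\mu(1+L_\star/\mu)^\beta$. From now on we consider the unit game, padded with zeros to length $T$.

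**Nodes and sweeps.** Let $H=\lceil\log_2T\rceil+1$. A *node* is a dyadic subinterval of $[1,2^{H-1}]$, so each round lies in $H$ nodes. A *sweep* is an interval $(t_0,t_K]$ for which there are intermediate rounds satisfying

$$t_a\ge t_{a-1}+2\quad\text{and}\quad x_{t_a}(a)=1,\qquad a=1,\dots,K.$$

Let $N(u)$ be the largest number of disjoint sweeps in an interval $u$.

*Round robin* visits the arms $1,\dots,K$ cyclically. On each arm it waits one round and then stays until it sees a loss. Started at the beginning of $u$, it completes exactly $N(u)$ cycles in $u$. We use two more facts.

- **(F1)** $N$ is superadditive over disjoint intervals and is at most $L$. In particular, $\sum_{\text{nodes }c\subseteq u}N(c)\le HN(u)$.
- **(F2)** For integers $b,M\ge1$, an interval with $4HbM$ sweeps contains $M$ disjoint nodes with at least $b$ sweeps each. Indeed, an interval splits into at most $2H$ nodes, and each cut destroys at most one sweep.

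## 3 An Algorithm with Goal-Counted Epochs

Fix an integer $k\ge7$. An epoch receives a starting round $s$, a distribution $p$ over arms, and a parameter $q$ such that $1/q$ is a power of two. Put

$$D=q^{-k-3},\qquad P=3KD.$$

The epoch draws independent *samples* $a_1,\dots,a_{k+1}$ from $p$. It also draws a scale $Z\in[1,1/q]$ with $\Pr(Z\ge z)=z^{-k}$ on that range.

**Windows.** For each level $l\in\{0,\dots,k\}$, each node inside $[s,\infty)$ receives three independent *marks*. It is *selected* with probability $q$, *live* with probability $1/2$, and *terminal* with probability $q^{k-l}/Z$.

The only window of level $k+1$ is the *main window* $[s,\infty)$. The *children* of a level-$(l+1)$ window are the maximal nodes inside it that are selected at level $l$. These children are the windows of level $l$, and they carry their level-$l$ marks.

**Play.** Initially only the main window is *open*. In round $t$, let $m$ be the lowest level of an open window containing $t$. If $m\ge1$, the scheduled arm is $a_m$. If $m=0$, it is the arm of a round robin started when that window became open.

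A round is *skipped*, and its observation is discarded, in two cases: it is the first or last round in which some window is open, or it is a waiting round of round robin. In the last round of an open window, the learner already moves to the arm scheduled next. Otherwise it plays the scheduled arm. Thus every unskipped round repeats the previous arm.

Let $V_{m,t}$ be independent uniform variables on $[0,1]$. Suppose that $m\ge1$, round $t$ is unskipped, and $x_t(a_m)=1$. Then each live window of level $l<m$ containing $t$ *opens* if

$$V_{m,t}\le r_l:=\tfrac12\min\{1,q^{l-1}\}.$$

It is open from round $t+1$ until its end.

**First stopping criterion.** A live level-0 window *signals* when its round robin completes its first cycle. A window of level $1\le l\le k$ signals when the second of its live children signals. The epoch ends at the first round $\tau$ in which a live terminal window signals. We set $\tau=T$ if there is none.

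**Second stopping criterion.** The *charge* is the number of skipped rounds plus the losses seen in unskipped rounds. It upper bounds the cost.

With probability $q$, the epoch is *patient* and has threshold $\Theta=P/q$. Otherwise $\Theta=P\,(k\ln(1/q)-E)_+$, where $E$ is standard exponential. If the charge is at least $\Theta$ after a round before $\tau$, the learner runs $D$ cycles of round robin and then ends the epoch. We call this a *rescue*.

**Feedback.** Let $\mathcal C_t$ be the set of windows of level at most $k$ containing $t$. Put $w_t=0$ if $t=s$ or if some window of $\mathcal C_t$ is live.

Otherwise, consider each subset $\mathcal B\subseteq\mathcal C_t$. Recompute the signals as if the windows in $\mathcal B$ were live, keeping the level-0 signals as observed. Let $w_t$ be the number of subsets for which no live terminal window signals before $t$.

Adding live windows only makes signals earlier, so $w_t=0$ for $t>\tau$. If $w_t>0$, the learner observes $x_t(a_{k+1})$. The feedback is

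$$g=\frac{\mathbf 1\{\text{patient}\}}q\sum_t w_t\,x_t(a_{k+1}),$$

summed over the rounds of the epoch before any rescue. It lies in $[0,\theta]$, where $\theta=2^{k+1}P/q^2$.

> **Algorithm 1**
> **Input:** $K,T,k$.
> **For** phases $q=1/2,1/4,\dots$, until round $T$:
> 1. Start a new copy of Exp3 (Auer et al., 2002), tuned for $n=q^{-2k}$ steps.
> 2. Repeat $n$ times: obtain $p$ from Exp3, run an epoch, and report the loss $g/\theta$ for arm $a_{k+1}$.

**Remark 1.** The analysis of one epoch holds for every $p$ and every table. Exp3 is used only to choose $p$.

**Main Results.** Our first result covers all adversaries with bounded memory.

**Theorem 1.** *For every $k\ge7$, there are constants $C_k,c_k$ such that Algorithm 1 satisfies*

$$R_T\le C_k(\log 2T)^{c_k}\,K^2\mu\left(1+\frac{L_\star}{\mu}\right)^{\frac23+\frac7{3k}}.$$

Unit switching costs are the case $\mu=1$ with $f_t=\frac12\big(\ell_t(I_t)+\mathbf 1\{I_t\ne I_{t-1}\}\big)$. Dekel et al. (2014) show that, for $K\le T$, every algorithm has regret $\tilde\Omega(K^{1/3}T^{2/3})$ on some oblivious sequence $\ell_t\in[0,1]^K$. Since $L_\star\le T$, the optimal exponent follows.

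**Corollary 1.** *For bandits with unit switching costs, and for bandits with any fixed memory $\mu\ge1$, regret $\mathrm{poly}(K,\log T)\,(1+L_\star)^\beta$ is attainable for every $\beta>2/3$ and for no $\beta<2/3$.*

## 4 Theoretical Analysis

We analyze one epoch, conditionally on the history before it. All proofs are in the Appendix.

Write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le CH^cY$, where $C$ and $c$ depend only on $k$. Every phase has $1/q\le2T$, so $\log(1/q)\lesssim1$. We call $q$ *small* if $1/q$ exceeds a sufficiently large quantity of the form $CH^c$. The lemmas assume that $q$ is small. In particular, $qH\le1/8$.

The *free run* follows the rules of play and ignores both stopping criteria. We define $\tau$ and $w_t$ on this run. Let $\bar t$ be the first round at which $[s,\bar t]$ has $D$ sweeps, or $T$ if there is no such round. Put

$$S(t)=\Pr(\tau\ge t)\ \text{ for } t\le\bar t,\qquad S(t)=0\ \text{ for }t>\bar t,\qquad \varepsilon=q^{k-3}.$$

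**Bounding the Length of an Epoch.** The first lemma says that epochs last many sweeps. It also says that no choice of samples makes a long epoch much more likely, which is the purpose of $Z$.

**Lemma 1.** *There is an integer $\Gamma\lesssim1$ such that, for all values of the samples and all $t\le T$,*

$$\Pr(\tau<t\mid\text{samples})\lesssim q^{k+1}N([s,t-1]),\qquad \Pr(\tau\ge t\mid\text{samples})\le\Gamma\,(S(t)+q^k).$$

The central step is to show that the samples barely affect $\tau$. A level-$l$ window needs about $q^{-l}$ sweeps to signal, but it opens after about $q^{-(l-1)}$ losses. Once it is open in two runs, both play $a_l$ and see the same things. Only about a $q$ fraction of its children can therefore be affected by the arm on which it was entered. Each level multiplies the disagreement by about $q$.

To state this, fix $m\in\{1,\dots,k+1\}$ and a round $t$. Write $V_l=(V_{l,t'})_{t'}$. Two free runs are *$m$-coupled* if they share $Z$, all marks, and $(a_l,V_l)$ for $l<m$. For $l\ge m$, their samples are arbitrary, and $V_l$ is either shared or independent. The second run may also keep closed the windows of levels $m,\dots,k$ that contain $t$, while still using their marks for signalling.

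**Lemma 2.** *For $m$-coupled runs with ends $\tau,\tau'$, and for all values of the samples,*

$$\Pr\big(t\text{ lies in a level-}m\text{ window, and }\tau\wedge\bar t\ne\tau'\wedge\bar t\big)\lesssim\varepsilon.$$

It follows that every arm is evaluated over almost the same random interval.

**Lemma 3.** *For every arm $a$ and $s<t\le\bar t$, both $\Pr(\tau\ge t\mid a_{k+1}=a)$ and $\mathbb E[w_t\mid a_{k+1}=a]$ equal $S(t)+\tilde O(\varepsilon)$.*

The time at which a window opens does depend on the arm being played. The next lemma shows that this dependence costs almost nothing.

Consider a family of intervals in which any two are nested or disjoint. They have rates $r_c\in(0,1/2]$ that do not decrease inward. Let $z$ be a binary sequence, and let $V_t$ be independent uniform variables. A round is *exposed*, written $E_t=1$, if no interval containing it opened in an earlier round. In an exposed round with $z_t=1$, each interval $c\ni t$ opens if $V_t\le r_c$. Let $r(t)$ be the largest rate of an interval containing $t$, or zero if there is none.

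**Lemma 4.** *If $z$ is random, independent of $V$, and has mean $y$, then*

$$\mathbb E\sum_tE_tz_t\le\mathbb E\sum_tE_ty_t+\sum_ty_t\,r(t).$$

These lemmas reduce an epoch to one step of an ordinary bandit problem. Let $\gamma(a)=\mathbb E[g\mid a_{k+1}=a]$. Let $C$ be the total charge of the epoch, including any rescue, and let $X_j$ be the loss of arm $j$ during the epoch.

**Lemma 5.** *For every arm $j$,*

$$\mathbb E C\le\sum_ap_a\gamma(a)+\tilde O(K^2q^{-7}),\qquad\gamma(j)\le\mathbb E X_j+\tilde O(K^2q^{-7}).$$

A phase consequently has regret $\tilde O(K^2q^{-2k-7})$, and completing it takes at least about $q^{-3k}$ sweeps. Since there are at most $L$ sweeps, Theorem 1 follows.

## Conclusions

We have shown that the optimal small-loss exponent for bandit policy regret is $2/3$. The algorithm adapts goal-counted epochs from SSP to a setting in which the goal events are hidden. We do not attain the endpoint $\beta=2/3$ itself. The power of $\log T$ grows with $k$, and the factor $K^2$ is larger than the $K^{1/3}$ in the lower bound. Closing these gaps remains open.

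## Appendix A: Proofs

### A.1 Estimates on signals

The *surroundings* of a level-$l$ window $u$ consist of the samples, $Z$, the variables $V$ before $u$, and all marks except those of levels below $l$ on nodes inside $u$. Given the surroundings, applying (F1) once per level yields

$$\mathbb E\sum_{\text{level-}l'\text{ windows }c\subseteq u}N(c)\le(qH)^{l-l'}N(u),\qquad l'\le l.\tag{1}$$

Similarly, a given round lies in a level-$l$ window with probability at most $(qH)^{k+1-l}$. Call a window *fertile* if it is, or contains, a level-0 window with a sweep. Only fertile windows can signal.

The rates $r_l$ do not increase with $l$. Hence, if a window opens, all live windows of lower level containing that round open with it. This gives the following observation.

**(O)** While a live window $u$ is closed, the scheduled arm outside its children does not change. Among those rounds, only the first and last rounds of $u$ can be skipped.

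Put $b_0=3$ and $b_{l+1}=128Hb_l/q$, so that $b_l\lesssim q^{-l}$.

**Lemma A.1.** *Let $0\le l\le k$.*

*(a) A live level-$l$ window with at least $b_l$ sweeps signals with probability at least $1/2$, given its surroundings.*

*(b) Let a node $v$ lie in a level-$(l+1)$ window and not strictly inside a level-$l$ window. Flag each level-$l$ window independently with probability $\pi$. If $N(v)\ge4Hb_l\lceil32/(q\pi)\rceil$, then with probability at least $1/2$, two flagged live level-$l$ windows inside $v$ signal. This holds given the samples, $Z$, the variables $V$ before $v$, and all marks except those of levels at most $l$ inside $v$.*

*Proof.* For (a) with $l=0$, observation (O) shows that the window opens during its first sweep with probability at least $1/2$. Round robin then completes a cycle by the end of the second sweep, which is not the last round of the window.

Assume (a) at level $l$. By (F2), $v$ contains $\lceil32/(q\pi)\rceil$ disjoint nodes with $b_l$ sweeps each. Each has a strict ancestor inside $v$ selected at level $l$ with probability at most $qH\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half have no such ancestor.

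Condition on the ancestors and take these nodes in time order. Each is selected, live, flagged and signalling with conditional probability at least $q\pi/4$. The number of successes dominates a binomial variable of mean at least 4, so it is at least two with probability at least $3/4$. This proves (b). Taking $\pi=1$ gives (a) at level $l+1$. ∎

### A.2 Proof of Lemma 1

Fix the samples and $Z$, and write $\eta=q^{k+1}N([s,t-1])$. Apply (1) to the table set to zero from round $t$ on. Counting fertile terminal windows gives

$$\Pr(\tau<t)\le\sum_{l=0}^k\frac{q^{k-l}}Z(qH)^{k+1}N([s,t-1])\le\frac{C_0\eta}Z$$

for some $1\le C_0\lesssim1$. This proves the first claim.

Enlarge $C_0$, keeping $C_0\lesssim1$, so that the following holds by (F2). Whenever $\eta\ge C_0Z$, the interval $[s,t-1]$ contains $2k\log_2(1/q)$ disjoint nodes with at least $2Zb_{k+1}$ sweeps each.

Reveal the marks of their strict ancestors. By Markov's inequality, with probability $1-\tilde O(q^{k+1})$, at least half of these nodes are not strictly inside a level-0 window. For such a node, let $l+1$ be the lowest level of a window strictly containing it. Apply Lemma A.1(b), using the terminal marks as flags. Its size condition holds because

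$$4Hb_l\lceil32Zq^{l-k-1}\rceil\le2Zb_{l+1}q^{l-k}\le2Zb_{k+1}.$$

Each such node therefore contains a signal of a live terminal window with conditional probability at least $1/2$. Hence $\Pr(\tau\ge t)\lesssim q^k$ whenever $\eta\ge C_0Z$.

For $t>\bar t$, we have $\eta\ge q^{-2}\ge C_0Z$, which proves the second claim in that case. For $t\le\bar t$, put $z=\max\{1,2C_0\eta\}$ and average over $Z$. This gives

$$\Pr(\tau\ge t\mid\text{samples})\le\Pr(Z>\eta/C_0)+\tilde O(q^k)\le(2C_0^2/z)^k+\tilde O(q^k).$$

On the other hand, $S(t)\ge\frac12\Pr(Z\ge z)\ge\frac12(z^{-k}-q^k)$. Combining the two bounds finishes the proof. ∎

### A.3 Proof of Lemma 2

Set the table to zero after $\bar t$, so that at most $D$ sweeps remain from $s$ on. A window *differs* if its signal times in the two runs are unequal, where no signal counts as time $\infty$. Put $\omega_l(u)=\min\{1,q^lN(u)\}$.

**Step 1: levels below $m$.** We show that a live window $u$ of level $l<m$ satisfies

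$$\Pr(u\text{ differs}\mid\text{surroundings})\lesssim q^l\omega_l(u).\tag{2}$$

For $l=0$, this holds because only fertile windows signal. Let $l\ge1$.

Suppose $u$ is open in both runs in the round before a child $c$ starts. Both runs then use the same samples and variables $V$ throughout $c$, and they skip the same rounds. So $c$ does not differ. Call the other children *early*.

We claim that, from any round at which no child is in progress, the expected sum of $\omega_{l-1}(c)$ over the remaining early children is at most $20qH$.

Fix one run and one node length. Call a node $c\subseteq u$ of that length a *trial* if it meets three conditions:

- $u$ is closed in the first round of $c$;
- $c$ does not contain the last round of $u$;
- no strict ancestor of $c$ inside $u$ is selected at level $l-1$.

By (O), one fixed arm is scheduled outside the children until $u$ opens. Take $n_c=\min\{N(c),q^{1-l}\}$ losses of this arm from disjoint sweeps of $c$. None is in the first round of $c$. Each lies outside all children with probability at least $1/2$. In that case it opens $u$ with probability $r_l$, unless $u$ has opened already.

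Since $1-(1-r)^i\ge ri/2$ for $ri\le1$, the window $u$ opens during $c$ with conditional probability at least $r_ln_c/4=\omega_{l-1}(c)/8$. It opens only once, so the expected sum of $\omega_{l-1}$ over the trials is at most 8. Each trial becomes a child with probability $q$.

Any other child that is early in this run contains the last round of $u$ or starts in its first open round. There are at most $2H$ such nodes, and each is selected with probability $q$. Summing over the $H$ lengths and the two runs proves the claim.

By induction, the expected number of remaining live children that differ is at most some $\Delta\lesssim q^l$. By (1), the expected number of remaining fertile children is at most $(qH)^lN(u)$.

If $u$ differs, then some live child differs. Moreover, $u$ signals in one of the runs, so a *different* child is fertile. Count such pairs in both time orders, conditioning at the end of the earlier child. We obtain

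$$\Pr(u\text{ differs})\le\Delta\min\{1,\,2(qH)^lN(u)\},$$

which proves (2).

**Step 2: higher levels.** Condition on the selection marks, at levels $m-1,\dots,k$, of all nodes containing $t$. Put $\bar\omega_l(u)=1$ if $t\in u$, and $\bar\omega_l(u)=\omega_l(u)$ otherwise. We show that a live window of level $l\ge m-1$ satisfies

$$\Pr(u\text{ differs}\mid\text{surroundings})\lesssim q^{m-1}\bar\omega_l(u).\tag{3}$$

The case $l=m-1$ follows from (2). Let $l\ge m$. If $u$ differs, then so does a live child that starts no later than the signal of $u$ in the first run. By induction, it suffices to show that the expected total weight $\bar\omega_{l-1}$ of the children starting by then is $\tilde O(\bar\omega_l(u))$.

When $t\notin u$, (F1) bounds this weight by $Hq^lN(u)$. It remains to bound it by $\tilde O(1)$ in all cases. At most one child contains $t$. It is determined by our conditioning and has weight one.

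Cut $u$ into consecutive *stretches*. The *core* of a stretch runs until it has $4Hb_{l-1}$ sweeps, or until $u$ ends. The stretch then continues to the end of any child in progress. Given the past, the children in a stretch that do not contain $t$ have expected weight at most

$$qH(4Hb_{l-1}q^{l-1}+1)\lesssim q.$$

By (F2), a complete core contains a node $v$ with $b_{l-1}$ sweeps. There are at most three exceptional stretches: one with an incomplete core, one with $t\in v$, and one with $v$ inside the child containing $t$. In any other stretch, Lemma A.1(a) shows that $v$ is a live child that signals with conditional probability at least

$$(1-qH)\cdot\frac q2\cdot\frac12\ge\frac q8.$$

Two such successes make $u$ signal. The expected number of stretches begun by then is thus at most $16/q+3$, and the expected weight is $\tilde O(1)$. This proves (3).

**Step 3: the end of the epoch.** If $\tau\wedge\bar t\ne\tau'\wedge\bar t$, then some live terminal window differs. Terminal marks do not affect signals.

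The windows of one level are disjoint, so $\sum_u\bar\omega_l(u)\le q^lD+1$. By (3), a level $l\ge m-1$ contributes probability

$$\lesssim q^{k-l}q^{m-1}(q^lD+1)\lesssim q^{k+m-1}D.$$

By (1) and (2), a level $l<m-1$ contributes

$$\lesssim q^{k-l}q^{2l}(qH)^{m-1-l}D\lesssim q^{k+m-1}D.$$

Our conditioning determines whether $t$ lies in a level-$m$ window, and that event has probability at most $(qH)^{k+1-m}$. The product is $\tilde O(q^{2k}D)=\tilde O(\varepsilon)$. ∎

### A.4 Proof of Lemma 3

The first claim is Lemma 2 with $m=k+1$, averaged over the samples.

For the second, condition on the selection marks, and let $m$ be the lowest level of a window containing $t$. The case $m=0$ has probability $\tilde O(q^{k+1})$, and $w_t\le2^{k+1}$, so it is negligible.

Otherwise, let $\tau'$ be the end of the coupled run that keeps the windows of $\mathcal C_t$ closed. This run plays exactly as if none of them were live. All $2^{|\mathcal C_t|}$ patterns of live marks on $\mathcal C_t$ are equally likely, and $w_t$ sums over these patterns on the event that none is live. The conditional mean of $w_t$ is therefore exactly the conditional probability of $\tau'\ge t$.

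Summing Lemma 2 over $m$ shows that

$$\mathbb E[w_t\mid a_{k+1}=a]=\Pr(\tau\ge t\mid a_{k+1}=a)+\tilde O(\varepsilon).\qquad∎$$

### A.5 Proof of Lemma 4

For an interval $c$, let $c'$ range over the maximal members of the family nested inside it. Let $z(c^\circ)$ be the sum of $z$ over the rounds of $c$ outside them. For real $z\ge0$, define

$$\Psi_c(z)=(1-r_c)^{z(c^\circ)}\prod_{c'}\Big[1-\frac{r_c}{r_{c'}}\big(1-\Psi_{c'}(z)\big)\Big].$$

For binary $z$, this is the probability that $c$ does not open, given that it is entered exposed. Indeed, when $c'$ opens, $c$ opens with it with probability $r_c/r_{c'}$.

Each exposed loss in $c$ opens $c$ with probability $r_c$. The expected number of exposed losses is therefore

$$G(z)=\sum_{t\text{ in no interval}}z_t+\sum_{c\text{ maximal}}\frac{1-\Psi_c(z)}{r_c}.$$

By induction, each bracket and each $\Psi_c$ takes values in $[0,1]$ and is a nonnegative combination of exponentials of linear forms. So $G$ is concave.

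Let $z^t$ be $z$ with the entries after $t$ set to zero. Following the intervals containing $t$ inward gives

$$G(z^t)-G(z^{t-1})=\Phi_t(z)\,\frac{1-(1-r(t))^{z_t}}{r(t)},$$

where the fraction means $z_t$ if $r(t)=0$. Here $\Phi_t$ is a product of the exponentials and brackets above, evaluated at $z^{t-1}$. Thus $\Phi_t$ is convex and lies in $[0,1]$. Taking $z_t=1$ shows that $\Phi_t(z)=\Pr(E_t=1\mid z)$ for binary $z$.

The fraction is at most $z_t(1+r(t))$, because $-\ln(1-r)\le r+r^2$ for $r\le1/2$. Two uses of Jensen's inequality now give

$$\mathbb E\,G(z)\le G(y)\le\sum_ty_t\Phi_t(y)+\sum_ty_tr(t)\le\mathbb E\sum_tE_ty_t+\sum_ty_tr(t).\qquad∎$$

### A.6 Proof of Lemma 5

Sums over $t$ run over $(s,\bar t]$, and $z(\le t)$ denotes a partial sum. Losses of an arm are counted from round $s+1$. We write $\mathrm{err}$ for any term that is $\tilde O(K^2q^{-7})$. Put $\nu=3k\log_2(1/q)$.

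We need a truncation lemma, because a single epoch may contain arbitrarily many losses.

**Lemma A.2.** *For $z_t\in[0,1]$ and $B\ge1$, there is $t^*\in[s,\bar t]$ with $z(\le t^*)\le\nu B$ and*

$$B\,S(t^*+1)\le\sum_{t>t^*:\ z(\le t)\le\nu B}z_tS(t)+Bq^k.$$

*Proof.* Let $t_0=s$, and let $t_{i+1}$ be the first round at which the mass of $z$ after $t_i$ reaches $2B$. Each such piece has mass at most $3B$. Examine $i=0,\dots,\nu/3-1$ in order. If $t_{i+1}$ does not exist, take $t^*=\bar t$. If $S(t_{i+1})\ge S(t_i+1)/2$, take $t^*=t_i$. If neither ever happens, then $S$ halves $\nu/3$ times, and $t^*=t_{\nu/3}$ works. ∎

**Step 1: the comparator.** The quantity $\gamma(j)$ is the mean of the weighted sum in $g$, given a patient epoch with $a_{k+1}=j$. That sum is at most $B=2^{k+1}P/q$. Take $t^*$ from Lemma A.2 with $z=x(j)$ and this $B$. Lemmas 1 and 3 give

$$\gamma(j)\le\sum_{t\le t^*}x_t(j)S(t)+B\,S(t^*+1)+\tilde O(\varepsilon B)\le\sum_tx_t(j)S(t)+\mathrm{err}.$$

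A rescue lasts $D$ sweeps or reaches $T$, so the epoch always contains $[s,\tau\wedge\bar t]$. Hence $\sum_tx_t(j)S(t)\le\mathbb EX_j$. This proves the second inequality of the lemma.

**Step 2: the rescue.** Let $Y$ be the charge of the free run through round $\tau$. It is independent of $\Theta$. If $\Theta>Y$, then $C=Y$. Otherwise $C\le\Theta+P$.

The threshold of an epoch that is not patient has distribution function $F(y)=q^ke^{y/P}$ on $[0,Pk\ln(1/q)]$. On that range,

$$\mathbb E\big[(\Theta+P-y)\mathbf 1\{\Theta\le y\}\big]=PF(y)-\int_0^yF=Pq^k,$$

and the left side decreases for larger $y$.

Put $\Lambda=(k\log_2(1/q)+3)P$. Then $\mathbb E\Theta+P\le\Lambda$. Also $\Lambda<P/q$ for small $q$, so a patient epoch with $Y\le\Lambda$ is not rescued. It follows that

$$\mathbb EC\le\mathbb E\min\{Y,\Lambda\}+Pq^k.\tag{4}$$

**Step 3: the overhead.** Define the integers

$$B_1=(k+1)(\Gamma+\nu)\Lambda,\quad\Lambda_1=\nu B_1,\quad\Gamma'=2^{k+1}k\Gamma,\quad\Lambda_2=(4\Gamma'+1)\Lambda_1.$$

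Note that $\Lambda_2\lesssim P$. Let $u_a$ be the last round up to $\bar t$ by which arm $a$ has at most $\Lambda_2$ losses. Let $O$ be the part of the free run's charge, through round $\min_mu_{a_m}$, that comes from skipped rounds and level-0 round robins.

The largest rate $r(t)$ of a live window containing $t$ satisfies

$$\mathbb E\,r(t)\le\sum_{l=0}^k(qH)^{k+1-l}r_l\lesssim q^k.\tag{5}$$

The samples have at most $(k+1)\Lambda_2$ losses in this period, so $\tilde O(q^k\Lambda_2)$ windows open in expectation. Each contributes at most two skipped rounds. An open level-0 window $c$ contributes at most $2K(N(c\cap[s,\bar t])+1)$ more. Together with (1), this gives

$$\mathbb E[O\mid\text{samples}]\lesssim Kq^k\Lambda_2\lesssim K^2q^{-3}.\tag{6}$$

**Step 4: the losses of the samples.** For each arm $a$, take $t_a$ from Lemma A.2 with $z=x(a)$ and $B=B_1$. Put

$$z_t(a)=x_t(a)\mathbf 1\{t\le t_a\},\qquad y_t=\sum_ap_az_t(a),\qquad\sigma=\sum_ap_aS(t_a+1).$$

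Take $t^\circ$ from Lemma A.2 with $z=y$ and $B=\Lambda$. Let $E_{m,t}$ indicate that round $t$ is unskipped and that its lowest open window has level $m$. Then

$$\min\{Y,\Lambda\}\le O+\sum_{m=1}^{k+1}\sum_{t\le\tau\wedge t^\circ}E_{m,t}z_t(a_m)+\Lambda\mathbf 1\{\tau>t^\circ\}+\Lambda\sum_{m=1}^{k+1}\mathbf 1\{\tau>t_{a_m}\}.$$

By Lemma 1, the last two terms have expectation at most $\Lambda S(t^\circ+1)+(k+1)\Gamma\Lambda\sigma+\mathrm{err}$.

Fix $m$. Let $\tau'$ be the end of the run in which $(a_m,V_m)$ is replaced by an independent copy. Since $E_{m,t}=1$ requires $t$ to lie in a level-$m$ window, Lemma 2 lets us replace $\tau$ by $\tau'$ in the $m$th sum at expected cost $\tilde O(\varepsilon\Lambda_1)$.

Now condition on everything except $(a_m,V_m)$. This fixes $\tau'$. It also fixes the open periods of the level-$m$ windows in the original run, because $a_m$ is played only during those periods and whatever it opens ends within them.

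Remove from these periods their first and last rounds, and the lower windows that opened together with the level-$m$ window. On the remaining rounds, $E_{m,t}$ is the exposure process of Lemma 4. Its intervals are the live windows of level below $m$, and it is driven by $x(a_m)$ and $V_m$.

Apply Lemma 4 to $z(a_m)$, restricted to these rounds and to $t\le\tau'\wedge t^\circ$. The exposures driven by $z(a_m)$ and by $x(a_m)$ agree through round $t_{a_m}$. Moreover, $\tau'$ is independent of $a_m$ and has the law of $\tau$, so $\Pr(\tau'\wedge t^\circ>t_{a_m})\le\sigma$. Using (5), and then Lemma 2 to restore $\tau$, we get

$$\mathbb E\sum_{t\le\tau\wedge t^\circ}E_{m,t}z_t(a_m)\le\mathbb E\sum_{t\le\tau\wedge t^\circ}E_{m,t}y_t+y(\le t^\circ)\,\sigma+\mathrm{err}.$$

Sum over $m$, using $\sum_mE_{m,t}\le1$ and $y(\le t^\circ)\le\nu\Lambda$. With (4) and (6), this gives

$$\mathbb EC\le\sum_{t\le t^\circ}y_tS(t)+\Lambda S(t^\circ+1)+B_1\sigma+\mathrm{err}.$$

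For a function $h$, let $M(i,h)$ be the sum of $h(t)$ over the first $i$ losses of an arm in $(s,\bar t]$, averaged over arms drawn from $p$. By the choice of $t^\circ$, the first two terms above total at most $\sum_ty_tS(t)+\mathrm{err}$. By the choice of each $t_a$, the third is covered by losses after $t_a$ that are among the first $\Lambda_1$. Therefore

$$\mathbb EC\le M(\Lambda_1,S)+\mathrm{err}.\tag{7}$$

**Step 5: the feedback covers the cost.** Let $\beta(t)=\sum_ap_a\mathbf 1\{u_a<t\}$ and $\tilde S(t)=S(t)(1-\Gamma'\beta(t))_+$.

Consider a patient epoch with $a_{k+1}=a$, and a round $t\le u_a$. For small $q$, we have $(k+1)\Lambda_2\le P/(2q)$. A rescue before $t$ therefore requires either $O\ge P/(2q)$ or $u_{a_l}<t$ for some $l\le k$.

The first event has probability $\tilde O(Kq^{k+1})$, by (6) and Markov's inequality. By Lemma 1, the second occurs together with $\tau\ge t$ with probability at most $k\beta(t)\Gamma(S(t)+q^k)$. Since $0\le w_t\le2^{k+1}\mathbf 1\{\tau\ge t\}$, Lemma 3 gives

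$$\mathbb E[w_t\mathbf 1\{\text{no rescue before }t\}\mid\text{patient},\,a_{k+1}=a]\ge\tilde S(t)-\tilde O(\varepsilon+Kq^{k+1}).$$

Summing over the first $\Lambda_2$ losses of each arm yields

$$\sum_ap_a\gamma(a)\ge M(\Lambda_2,\tilde S)-\mathrm{err}.\tag{8}$$

It remains to compare (7) and (8). Let $t\le\bar t$ maximize $S(t)\min\{1,\Gamma'\beta(t)\}$, and put $\bar\beta=\min\{\beta(t),1/(2\Gamma')\}$. Then

$$M(\Lambda_1,S)-M(\Lambda_1,\tilde S)\le2\Gamma'\Lambda_1\bar\beta S(t).$$

The arms $b$ with $u_b<t$ and $\beta(u_b)<\bar\beta$ have total probability at least $\bar\beta$. Each has $\Lambda_2$ losses by round $u_b$, and $\tilde S\ge S(t)/2$ at all of those losses. Hence

$$M(\Lambda_2,\tilde S)-M(\Lambda_1,\tilde S)\ge\tfrac12(\Lambda_2-\Lambda_1)\bar\beta S(t)=2\Gamma'\Lambda_1\bar\beta S(t).$$

So $M(\Lambda_2,\tilde S)\ge M(\Lambda_1,S)$, which proves the first inequality of the lemma. ∎

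### A.7 Proof of Theorem 1

The phases in which $q$ is not small have $1/q\lesssim1$. Each of their epochs has charge at most $\Theta+P$, so together they cost $\tilde O(K)$.

Consider a phase with small $q$, conditionally on its start. Over $n$ steps with losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2nK\ln K}$ against each fixed arm, even if the losses depend on the past (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Give every arm zero loss in any steps after the game ends. By Lemma 5, the expected regret of the phase against a fixed arm is at most

$$\theta\sqrt{2nK\ln K}+\tilde O(nK^2q^{-7})\lesssim K^2q^{-2k-7}.$$

Call an epoch *long* if it contains at least $q^{-k}$ sweeps or includes round $T$. Every rescued epoch is long. By Lemma 1, an epoch fails to be long with conditional probability $\tilde O(q)$, which is at most $1/2$.

A phase that is followed by another has at most $q^kL$ long epochs, by (F1). If $q^{-3k}\ge4L$, this is at most $n/4$. Azuma's inequality then shows that the next phase starts with probability at most $e^{-n/8}$.

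Sum the phase bounds, weighted by the probabilities that the phases start. The phases up to the first small $q$ with $q^{-3k}\ge4L$ contribute

$$\tilde O\big(K^2(1+L)^{(2k+7)/(3k)}\big).$$

The later phases contribute $\tilde O(K^2)$, because of the exponential factor. For $k\ge7$, the exponent is at most one, so the reduction in Section 2 gives the theorem. ∎
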